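# Differentiability of generalized projections and $C^2$ renormings of separable reflexive spaces without $\ell_2$

Claude

*Autonomous unpublished manuscript*

**Abstract:** We prove that a separable reflexive Banach space which contains no copy of $\ell_2$ and has a twice Fréchet differentiable bump function has an equivalent $C^2$ norm. In a separable 2-uniformly smooth space, such a norm exists as soon as every Lipschitz convex function is asymptotically flat to second order at one point. It follows that a space with an unconditional basis, containing neither $c_0$ nor $\ell_2$, has an equivalent $C^2$ norm if and only if it has type 2. We then determine the separable reflexive spaces in which every generalized $(f,\lambda)$-projection onto a closed set, with $f$ lower semicontinuous and bounded below, is Fréchet differentiable on a dense set. They are exactly the spaces whose dual has an equivalent $C^2$ norm and contains no copy of $\ell_2$.

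**Keywords:** $V$-Moreau envelope; generalized $(f,\lambda)$-projection; $C^2$ norm; bump function; Alexandrov's theorem; Perron's method

**Mathematics Subject Classification:** 46B03, 46G05, 49J52

## 1. Introduction and preliminaries

All Banach spaces are real, and $\mathbb B$ denotes the closed unit ball. To contain a space means to contain an isomorphic copy of it. We write $g^*$ for the Fenchel conjugate of $g$, and $J$, $J^*$ for the normalized duality mappings of a space and its dual. We set
$$\Delta g(x;w)=g(x+w)+g(x-w)-2g(x),\qquad R_g(x;w)=g(x+w)-g(x)-\langle g'(x),w\rangle ,$$
the latter when $g$ is Fréchet differentiable at $x$. For symmetric operators $A,A':Y\to Y^*$ and a number $\beta$, the notation $A\le A'+\beta$ means $\langle Av,v\rangle\le\langle A'v,v\rangle+\beta\|v\|^2$ for all $v$.

**Definition 1.1** ([5, 6]). *Let $X$ be reflexive. By* data *we mean a nonempty closed set $S\subset X$, a proper lower semicontinuous (l.s.c.) function $f:S\to\mathbb R\cup\{\infty\}$ bounded below, and a number $\lambda>0$. With $V(x^*,x)=\|x^*\|^2-2\langle x^*,x\rangle+\|x\|^2$, the $V$-Moreau envelope is*
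$$e^V_{\lambda,S}f(x^*)=\inf_{x\in S}\Big\{f(x)+\frac1{2\lambda}V(x^*,x)\Big\},\qquad x^*\in X^*.$$
*The set of minimizers is the generalized $(f,\lambda)$-projection $\pi_S^{f,\lambda}(x^*)$.*

For $f=0$ this is Alber's generalized projection [1].

**Definition 1.2.** *Let $h$ be a real function defined near a point $y$ of a Banach space $Y$.*

1) *$h$ is* twice differentiable *at $y$ if it is Fréchet differentiable there and $R_h(y;v)=\frac12\langle Av,v\rangle+o(\|v\|^2)$ for some bounded symmetric $A=h''(y):Y\to Y^*$.*

2) *$h$ is* flat *at $y$ if $\liminf_{t\downarrow0}t^{-2}\bar\rho_h(y,t)=0$, where*
$$\bar\rho_h(y,t)=\inf_Z\ \sup_{w\in Z\cap t\mathbb B}\,[h(y+w)-h(y)]$$
*and $Z$ runs over the closed subspaces of finite codimension.*

3) *A* bump *is a nonzero function with bounded support. A $C^2$* norm *is a norm of class $C^2$ off the origin.*

4) *A set-valued map $\pi:X^*\rightrightarrows X$ is* Fréchet differentiable *at $x^*$ if $\pi(x^*)$ is a singleton $\{\bar x\}$ and $\pi(x^*+v)\subset\bar x+Av+o(\|v\|)\mathbb B$ for some bounded linear $A$.*

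The differentiability and flatness notions do not change under equivalent renorming. We use the following known facts.

**Proposition 1.1.** *Let $Y$ be a Banach space.*

1) *([7, 16, 19, 22]) Suppose that the norm of $Y$ is 2-uniformly smooth. Then $Y$ is reflexive, $J$ is continuous, and there are $C,c>0$ with*
$$\|y+v\|^2\le\|y\|^2+2\langle Jy,v\rangle+C\|v\|^2\quad(y,v\in Y),\tag{1.1}$$
$$\|x+w\|^2+\|x-w\|^2-2\|x\|^2\ge c\|w\|^2\quad(x,w\in Y^*).\tag{1.2}$$
*Moreover, $Y$ has an equivalent uniformly convex norm, $Y^*$ has an equivalent uniformly smooth norm, $Y$ has type 2, and every copy of $\ell_2$ in $Y$ is complemented.*

2) *([8], [7, Chapter V]) $Y$ has an equivalent 2-uniformly smooth norm if it has a bump with Lipschitz derivative, or if it has a $C^2$ bump and does not contain $c_0$.*

3) *(Stegall's principle [18], applied to $\varphi-h$) Let $Y$ be reflexive, and let $\varphi:Y\to[0,\infty]$ be proper and l.s.c. with $\varphi(y)/\|y\|\to\infty$ as $\|y\|\to\infty$. For every Lipschitz $h:Y\to\mathbb R$ there are $y\in\operatorname{dom}\varphi$ and $x\in Y^*$ such that*
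$$h(y+v)-h(y)\le\varphi(y+v)-\varphi(y)+\langle x,v\rangle\quad(v\in Y).\tag{1.3}$$

4) *([7, Section I.2]) Suppose that $Y$ has a $C^2$ bump with bounded second derivative. If $g:Y\to\mathbb R\cup\{\infty\}$ is proper, l.s.c. and bounded below, and $\epsilon>0$, then $g+\chi$ attains its minimum for some $C^2$ function $\chi$ with $|\chi|\le\epsilon$ and $\|\chi''\|\le\epsilon$ everywhere.*

Bounkhel [6] related first derivatives of the envelope to existence and continuity of the projection, and proved Hölder continuity of the projection for prox-regular data. We ask when the projection has a derivative somewhere, with no regularity imposed on the data. This amounts to second order differentiability of convex functions on $X^*$ (Lemma 3.1). Earlier work covers the following cases.

**Case 1.** In finite dimensions, Alexandrov's theorem [2] gives differentiability almost everywhere. Asplund [3] applied it to metric projections onto closed sets.

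**Case 2.** In $\ell_2$, the projection onto the positive cone is nowhere Fréchet differentiable [9]; see also [4]. Directional derivatives of generalized projections onto particular convex sets in Banach spaces are computed in [14].

**Case 3.** Wang [21] recently characterized the separable spaces on which continuous convex functions are densely twice differentiable in the *Gâteaux* sense, and obtained the Fréchet version on $\ell_r$ for $2<r<\infty$. This answers our question for $X=\ell_p$, $1<p<2$, and is the work closest to Section 3.

The general answer depends on a problem of renorming theory. A separable space with a Fréchet differentiable bump has an equivalent $C^1$ norm. Whether a $C^k$ bump yields a $C^k$ norm for $k\ge2$ is a classical question (see [7, 10]), with a negative answer for nonseparable spaces [12]. The closest positive results known to us produce norms with Lipschitz derivative or twice Gâteaux differentiable norms [8, 17], or start from a $C^k$ norm and produce others [11].

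Our main result, Theorem 2.1, answers the question for $k=2$ in separable spaces containing neither $c_0$ nor $\ell_2$. It also produces $C^2$ norms when no second order smooth function is given in advance (Theorem 2.2). Theorem 3.1 then shows that the dense Fréchet form of Alexandrov's theorem holds in a separable space exactly when the space is reflexive, does not contain $\ell_2$, and has an equivalent $C^2$ norm. Theorem 3.2 gives the corresponding statement for envelopes and projections.

The main new step is Proposition 2.1. It adapts Perron's method, with the local modification familiar from Ishii's work [13], to a curvature condition taken modulo finite-dimensional subspaces.

## 2. Main results on $C^2$ renormings

The first lemma is a variant of Wang's characterization of martingale type 2 by proximal subgradients [21]. We prove the form that we need. The operator $\mathcal M$ below is modelled on Pisier's renorming [19].

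**Lemma 2.1.** *Suppose that every Lipschitz convex function $h$ on a Banach space $Y$ has a point $y$ with $\Delta h(y;v)=O(\|v\|^2)$ as $v\to0$. Then $Y$ has an equivalent 2-uniformly smooth norm.*

*Proof.* Let $\mathcal U$ be the set of even convex 1-Lipschitz functions $u$ for which $u-\|\cdot\|$ is nonnegative and bounded. It is complete for the uniform distance. Put
$$\mathcal Mu(z)=\sup_{d\in Y}\big\{\tfrac12u(z+d)+\tfrac12u(z-d)-\|d\|^2\big\}.$$
Then $u\le\mathcal Mu\le u+\frac14$. For $0<\beta<1$, the map $u\mapsto(1-\beta)\|\cdot\|+\beta\mathcal Mu$ is a contraction of $\mathcal U$. Its fixed point $u_\beta$ satisfies
$$\beta(\mathcal Mu_\beta-u_\beta)=(1-\beta)(u_\beta-\|\cdot\|)\le(1-\beta)u_\beta(0).\tag{2.1}$$

Suppose that $u_\beta(0)$ is unbounded, and choose $u_n=u_{\beta_n}$ with $u_n(0)>n4^n$. Since $u_n\ge u_n(0)$, (2.1) shows that for $\|z\|\le n4^n$ there is $d$ with $\Delta u_n(z;d)>2\|d\|^2$. The Lipschitz bound forces $0<\|d\|<1$. The function
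$$h(y)=\sum_{n\ge1}8^{-n}\big(u_n(4^ny)-u_n(0)\big)$$
is Lipschitz and convex. For every $y$ and every $n\ge\|y\|$, there is $v$ with $0<\|v\|<4^{-n}$ and $\Delta h(y;v)\ge2^{n+1}\|v\|^2$. This contradicts the hypothesis.

Hence $u_\beta$ has a pointwise cluster point $u\in\mathcal U$ as $\beta\to1$, and (2.1) gives $\Delta u(z;d)\le2\|d\|^2$ for all $z,d$. A continuous convex function with this property has a Lipschitz derivative. Composing $u$ with a smooth cut-off function gives a bump with Lipschitz derivative, and Proposition 1.1(2) applies. □

**Lemma 2.2.** *Let $Y$ be 2-uniformly smooth.*

1) *If $Y$ does not contain $\ell_2$, every bounded symmetric $A\ge0$ from $Y$ to $Y^*$ is compact. Consequently, a convex function $h$ is flat at $y$ whenever*
$$h(y+v)\le h(y)+\langle x,v\rangle+\tfrac12\langle Av,v\rangle+o(\|v\|^2)\tag{2.2}$$
*for some $x\in Y^*$ and some bounded symmetric $A$.*

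2) *If $Y$ contains $\ell_2$, some Lipschitz convex function on $Y$ is nowhere flat and nowhere twice differentiable.*

*Proof.* **(1)** Suppose that $A\ge0$ is not compact. Since $\|Aw\|^2\le\|A\|\langle Aw,w\rangle$, there is a weakly null sequence $(w_n)$ in $\mathbb B$ with $\langle Aw_n,w_n\rangle\ge2\alpha>0$. Passing to a subsequence, we may assume that
$$|\langle Aw_i,w_n\rangle|\le\alpha2^{-i-n}\ \ (i<n),\qquad|\langle Ju,w_n\rangle|\le2^{-n}\|u\|\ \ \big(u\in\operatorname{span}(w_1,\dots,w_{n-1})\big).$$
The first condition gives $\|A\|\,\|\sum a_nw_n\|^2\ge\alpha\sum a_n^2$. The second, with (1.1), gives
$$\|u+aw_n\|^2\le(1+2^{-n})\|u\|^2+(C+1)a^2,$$
and so $\|\sum a_nw_n\|^2\le3(C+1)\sum a_n^2$. Thus $Y$ contains $\ell_2$.

In (2.2), convexity forces $A\ge0$. Let $Z$ be the common kernel of $x$ and of a finite $\epsilon$-net of $A(\mathbb B)$. Then $\langle Av,v\rangle\le\epsilon\|v\|^2$ on $Z$, and flatness follows.

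**(2)** We use the example of [9]. Choose bounded operators $I:\ell_2\to Y$ and $P:Y\to\ell_2$ with $PI=\mathrm{id}$, and put $h(y)=(1+\|(Py)^+\|_2^2)^{1/2}$. Let $w_n$ be the image under $I$ of the $n$th unit vector.

For $s>0$ we have $h(y+sw_n)\to(h(y)^2+s^2)^{1/2}$. Also, $\operatorname{dist}(w_n,Z)\to0$ for every closed $Z$ of finite codimension. Hence $h$ is not flat at $y$. With $s_n=|(Py)_n|^{1/2}+1/n$, we have
$$s_n^{-2}R_{h^2}(y;s_nw_n)\to1,\qquad s_n^{-2}R_{h^2}(y;-s_nw_n)\to0 .$$
Quadratic forms are even, so neither $h^2$ nor $h$ is twice differentiable at $y$. □

For the next definition and two propositions, $Y$ is separable and 2-uniformly smooth, $X=Y^*$, and $c$ is the constant in (1.2). Thus $X$ is separable and $Y=X^*$.

**Definition 2.1.** *Let $K>0$. A continuous function $g:X\to\mathbb R$ is $K$-curved if every point is the center of an open ball $W$ for which there is a finite-dimensional subspace $F\subset X$ with*
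$$\Delta g(x;w)\ge Kc\operatorname{dist}(w,F)^2\qquad\text{whenever }x\pm w\in W.$$
*The class of 1-curved functions is denoted by $\mathcal G$.*

The condition is local and implies convexity. We record three elementary properties.

(•) $\mathcal G$ is stable under translations, addition of continuous convex functions, and the rescalings $g\mapsto s^2g(\cdot/s)$, $s\ne0$.

(•) $\mathcal G$ is stable under convex combinations and finite maxima, and a sum of $n$ members is $n$-curved. In each case one takes the sum of the subspaces $F$. For a maximum, one uses a function that is active at the midpoint $x$.

(•) $\operatorname{dist}(\cdot,F)^2\in\mathcal G$ for finite-dimensional $F$. To see this, apply (1.2) to representatives of least norm of $x+w$ and $x-w$ modulo $F$.

**Proposition 2.1.** *Assume that every Lipschitz convex function on $Y$ is flat at some point. Then there is an even function $\Lambda:X\to[0,\infty)$, bounded on bounded sets, such that $\Lambda(0)=0$, $\Lambda-\|\cdot\|^2$ is convex, and $\Lambda$ is $K$-curved for every $K$.*

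*Proof.* Choose an equivalent uniformly smooth norm $|\cdot|\ge\|\cdot\|$ on $X$. Put
$$\Psi(x)=4(|x|-1)_+^2,\qquad g_0(x)=\|x\|^2-5,\qquad G=\sup\{g\in\mathcal G:g\le\Psi\}.$$
Since $4(s-1)_+^2\ge2s^2-4$ for $s\ge0$, we have $g_0+1+\|\cdot\|^2\le\Psi$. Thus $g_0\le G\le\Psi$, and $G$ is convex and continuous. For $\tau\ge0$,
$$g\in\mathcal G,\quad g\le\Psi+\tau(1+\|\cdot\|^2)\quad\Longrightarrow\quad g\le G+\tau(G-g_0),\tag{2.3}$$
because $(g+\tau g_0)/(1+\tau)$ belongs to $\mathcal G$ and lies below $\Psi$.

**Step 1.** *$G$ is Fréchet differentiable everywhere.*

The derivative of $|\cdot|$ is bounded and uniformly continuous on $\{|x|\ge\frac12\}$. Hence
$$\Delta\Psi(x;a)\le\omega(\|a\|)(1+\|x\|^2)\qquad(x\in X,\ \|a\|\le1)$$
for some $\omega(t)=o(t)$. Take $g_1,g_2\in\mathcal G$ below $\Psi$, and apply (2.3) to $\frac12g_1(\cdot+a)+\frac12g_2(\cdot-a)$ with $\tau=\frac12\omega(\|a\|)$. The supremum over $g_1,g_2$ gives
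$$\Delta G(x;a)\le\omega(\|a\|)\,(G-g_0)(x).$$
As $G$ is convex and continuous, the claim follows.

**Step 2.** *For every $\eta>0$ there is $\tilde g\in\mathcal G$ with $G\le\tilde g\le G+\eta(1+\|\cdot\|)$.*

Take increasing compact convex sets $C_k\ni0$ with dense union. Put $d_k=\operatorname{dist}(\cdot,C_k)$ and $\epsilon_k=\eta/(3k)$. By compactness and stability under finite maxima, there is $g_k\in\mathcal G$ with $g_k\le G$ on $X$ and $g_k\ge G-\epsilon_k$ on $C_k$. Define
$$\tilde g_k=g_k+\eta d_k+3\epsilon_k\in\mathcal G,\qquad\tilde g=\sup_{k\ge1}\tilde g_k .$$
The upper bound for $\tilde g$ is clear.

Fix $x$, and let $x_k$ be a nearest point to $x$ in $C_k$. By convexity and Step 1,
$$g_k(x)\ge2g_k(x_k)-g_k(2x_k-x)\ge2G(x_k)-G(2x_k-x)-2\epsilon_k\ge G(x)-\eta d_k(x)-2\epsilon_k$$
for large $k$. Fix such a $k$. Then $\tilde g_k(x)>G(x)$, so $\tilde g_k>G+\beta$ near $x$ for some $\beta>0$.

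On the other hand, $\tilde g_l\le G+\eta d_l+3\epsilon_l$. The $d_l$ are 1-Lipschitz and $d_l(x)\to0$, so $\tilde g_l<G+\beta$ on a fixed neighborhood of $x$ for all large $l$. Near $x$, therefore, $\tilde g$ is the maximum of finitely many $\tilde g_l$. This proves that $\tilde g\in\mathcal G$ and $\tilde g\ge G$.

**Step 3.** *The function $U=G^*$ is flat at points arbitrarily close to $0$.*

Since $\Psi^*\le U\le g_0^*$, the function $U$ is Lipschitz on bounded sets. Let $U_1$ be a Lipschitz convex function on $Y$ equal to $U$ on $\mathbb B$. By hypothesis, $H=\sum_n2^{-n}U_1(\cdot/n)$ is flat at some $z$.

Fix $n$. The function $H-2^{-n}U_1(\cdot/n)$ is convex, so its increments at $z$ are nonnegative along the kernel of a subgradient at $z$. It follows that $\bar\rho_{U_1}(z/n,t/n)\le2^n\bar\rho_H(z,t)$. Thus $U$ is flat at $z/n$ for all large $n$.

**Step 4.** *$G(0)=0$.*

Otherwise $G(0)<0$, and so $U(0)=-\inf G>0=\Psi^*(0)$. By Step 3, $U$ is flat at some $z_0$ with $U(z_0)>\Psi^*(z_0)$. Choose $t>0$ and a finite-dimensional $F\subset X$ such that
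$$t^2<U(z_0)-\Psi^*(z_0),\qquad U(z_0+w)\le U(z_0)+t^2/16\quad(w\in F^\perp\cap t\mathbb B).$$
Put $\ell=\langle z_0,\cdot\rangle-U(z_0)$ and $d=\operatorname{dist}(\cdot,F)$. Fenchel's inequality gives
$$\Psi\ge\ell+t^2,\qquad G\ge\ell+td-t^2/16 .\tag{2.4}$$
By reflexivity and coercivity, $G(x_0)=\ell(x_0)$ at some point $x_0$. Then $d(x_0)\le t/16$ by (2.4).

Consider $P=\ell+d^2+t^2/16\in\mathcal G$. By (2.4), $P\le\Psi$ where $d\le t/2$, and
$$G-P\ge td-d^2-t^2/8>0\qquad\text{where }t/4\le d\le t/2 .$$
Given $\eta>0$, take $\tilde g$ from Step 2. Define $\hat g=\max(\tilde g,P)$ on $\{d<t/2\}$ and $\hat g=\tilde g$ on $\{d>t/4\}$. The two formulas agree on the overlap of these open sets. Hence $\hat g\in\mathcal G$, and $\hat g\le\Psi+2\eta(1+\|\cdot\|^2)$. By (2.3),
$$G(x_0)+t^2/16\le P(x_0)\le\hat g(x_0)\le G(x_0)+2\eta\,(G-g_0)(x_0).$$
Since $t$ and $x_0$ do not depend on $\eta$, this is impossible for small $\eta$.

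**Step 5.** By Step 4, there are $p_n\in\mathcal G$ with $p_n\le\Psi$ and $p_n(0)>-2^{-n}n^{-2}$. The even functions
$$\Lambda_n(x)=\tfrac12n^2\big[p_n(x/n)+p_n(-x/n)-2p_n(0)\big]$$
belong to $\mathcal G$ and satisfy $0\le\Lambda_n(x)\le n^2\Psi(x/n)+2^{-n}$. In particular, $\Lambda_n(x)\le2^{-n}$ when $|x|\le n$. Hence $\Lambda=\|\cdot\|^2+\sum_n\Lambda_n$ converges uniformly on bounded sets. For each $n$ it is a sum of $n$ members of $\mathcal G$ and a continuous convex function, so it is $n$-curved. □

We now pass to conjugates and apply the infinite convolution used in [8, 17]. There it yields Gâteaux second derivatives. The curvature of $\Lambda$ makes them continuous in operator norm.

Let $(e_j)$ be dense in the unit sphere of $Y$. Let $\rho$ be an even $C^\infty$ probability density supported in $(-1,1)$, and let $\mu$ be the corresponding product measure on $[-1,1]^{\mathbb N}$. Put $\xi(\tau)=\sum_j2^{-j}\tau_je_j$. The range of $\xi$ is a compact subset of $\mathbb B$.

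**Proposition 2.2.** *Let $\Lambda$ be as in Proposition 2.1, let $\gamma$ be a proper l.s.c. convex function on $X$, and let $\kappa>0$. Put*
$$N_0=(\gamma+\kappa\Lambda)^*,\qquad N(z)=\int N_0(z+\kappa\xi)\,d\mu .$$
*Then $N$ is a convex $C^2$ function on $Y$ with bounded second derivative.*

*Proof.* Since $\Lambda\ge\|\cdot\|^2$, the function $N_0$ is finite and continuous. Let $x_i\in\partial N_0(z_i)$ for $i=1,2$, and put $m=\frac12(x_1+x_2)$, $w=\frac12(x_1-x_2)$, $v=z_1-z_2$. Adding the subgradient inequalities for $\gamma+\kappa\Lambda$ at $x_1$ and $x_2$, both evaluated at $m$, we obtain
$$\kappa\,\Delta\Lambda(m;w)\le\langle v,w\rangle .\tag{2.5}$$
By (1.2), $\partial N_0$ is therefore single-valued and $L$-Lipschitz with $L=2/(\kappa c)$. Thus $N_0$ and $N$ have $L$-Lipschitz derivatives.

Fix $z\in Y$ and $\epsilon>0$. Apply Definition 2.1 to $\Lambda$ at $N_0'(z)$, with $K=L/\epsilon$. For $z_1,z_2$ near $z$ with $v\in F^\perp$, (2.5) gives
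$$\kappa Kc\operatorname{dist}(w,F)^2\le\langle v,w\rangle\le\|v\|\operatorname{dist}(w,F).$$
Hence $\langle v,x_1-x_2\rangle\le\epsilon\|v\|^2$. Cover the compact range of $z+\kappa\xi$ by finitely many neighborhoods of this kind, intersect the corresponding subspaces $F^\perp$, and integrate. We obtain a neighborhood $W$ of $z$ and a closed subspace $Z$ of finite codimension such that
$$\langle N'(z_1)-N'(z_2),z_1-z_2\rangle\le\epsilon\|z_1-z_2\|^2\qquad(z_1,z_2\in W,\ z_1-z_2\in Z).\tag{2.6}$$

A translation in the direction $e_j$ can be transferred to the $j$th density. Thus $N'$ has a derivative in that direction. It is obtained by replacing $\rho(\tau_j)$ with $-2^j\kappa^{-1}\rho'(\tau_j)$ in $\int N_0'(z+\kappa\xi)\,d\mu$, and it is continuous in $z$. Since $N'$ is Lipschitz and the $e_j$ have dense span, $N'$ has a Gâteaux derivative $A(z)$ everywhere. It satisfies $\|A(z)\|\le L$, and $z\mapsto A(z)v$ is continuous for each $v$. The operators $A(z)$ are symmetric and nonnegative. By (2.6) and the Cauchy–Schwarz inequality,
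$$\|A(z')v\|\le\sqrt{L\epsilon}\,\|v\|\qquad(z'\in W,\ v\in Z).$$

Let $z_n\to z$, and let $v_n\in\mathbb B$ converge weakly to $v$. Then $\operatorname{dist}(v_n-v,Z)\to0$, so $\limsup\|A(z_n)(v_n-v)\|\le2\sqrt{L\epsilon}$. As $\epsilon$ is arbitrary, $A(z_n)v_n\to A(z)v$. In the same way, $A(z)v_n\to A(z)v$. Weak sequential compactness of $\mathbb B$ now gives $\|A(z_n)-A(z)\|\to0$. Hence $N$ is $C^2$. □

We can now prove the main result.

**Theorem 2.1.** *For a separable Banach space $Y$, the following assertions are equivalent.*

1) *$Y$ is reflexive, does not contain $\ell_2$, and has a bump that is twice differentiable at every point.*

2) *$Y$ has an equivalent 2-uniformly smooth norm, and every Lipschitz convex function on $Y$ is flat at some point.*

3) *$Y$ does not contain $\ell_2$, and every equivalent norm on $Y$ is a limit, uniformly on bounded sets, of equivalent norms that are simultaneously $C^2$, 2-uniformly smooth and uniformly convex.*

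*In particular, a separable space that contains neither $c_0$ nor $\ell_2$ and has a $C^2$ bump has an equivalent $C^2$ norm.*

*Proof.* **(1) ⇒ (2).** Let $b$ be the bump, and put $\varphi=b^{-2}$, with value $\infty$ where $b=0$. By (1.3), every Lipschitz convex function satisfies (2.2) at some point. Lemma 2.1 gives the 2-uniformly smooth norm, and Lemma 2.2(1) then gives flatness.

**(2) ⇒ (3).** By Lemma 2.2(2), $Y$ does not contain $\ell_2$. Let $\nu_0$ be an equivalent norm. Adding to $\nu_0^2$ a small multiple of the square of a uniformly convex norm, we may assume that $\Theta=\frac12\nu_0^2$ is uniformly convex on bounded sets.

Let $N_j$ be the function $N$ of Proposition 2.2 for $\gamma=\Theta^*$ and $\kappa=1/j$. It is even and nonnegative. For $x\in\partial\Theta(z)$,
$$\Theta(z)-\kappa\Lambda(x)\le(\Theta^*+\kappa\Lambda)^*(z)\le\Theta(z).$$
Hence $N_j\to\Theta$ uniformly on bounded sets. Put $M=N_i+\sum_j\lambda_jN_j$, where $i$ is large and the $\lambda_j>0$ are chosen so that $\sum_j\lambda_j(N_j(0)+\sup\|N_j''\|)$ is small. Then $M$ is even, convex and $C^2$, has bounded second derivative, and is as close to $\Theta$ as we wish on $\{\nu_0\le2\}$.

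The function $M$ is also uniformly convex on bounded sets. Indeed, if $\Delta\Theta\ge\delta>0$ on a bounded set of pairs, then $\Delta M\ge\lambda_j\Delta N_j\ge\lambda_j\delta/2$ on that set for a sufficiently large $j$.

Consequently, $\{M\le\frac12\}$ is the unit ball of a uniformly convex norm $\nu$ close to $\nu_0$. On its unit sphere, $\langle M'(y),y\rangle\ge\frac12-M(0)>0$. The implicit function theorem, applied to $M(y/\nu(y))=\frac12$, shows that $\nu$ is $C^2$. On the sphere, $\nu'(y)=M'(y)/\langle M'(y),y\rangle$ is Lipschitz, so $\nu$ is 2-uniformly smooth.

**(3) ⇒ (1).** A uniformly convex space is reflexive, and a $C^2$ norm yields a $C^2$ bump.

For the last assertion, Proposition 1.1(2) shows that the space is reflexive, so (1) holds. □

Assertion (2) can be checked without exhibiting any second derivative. Recall that the modulus of asymptotic smoothness of a norm $\nu$ is $\sup_{\nu(y)=1}\bar\rho_\nu(y,t)$, computed with the balls of $\nu$.

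**Theorem 2.2.** *The assertions of Theorem 2.1 hold in each of the following cases.*

1) *$Y$ is separable and 2-uniformly smooth, and some equivalent norm has modulus of asymptotic smoothness $o(t^2)$.*

2) *$Y$ has an unconditional basis, has type 2, and does not contain $\ell_2$.*

*Hence a space with an unconditional basis, containing neither $c_0$ nor $\ell_2$, has an equivalent $C^2$ norm if and only if it has type 2.*

*Proof.* In a 2-uniformly smooth space it suffices, by (1.3), to find a continuous $\varphi\ge0$ of superlinear growth that is flat at every point.

**(1)** If $\nu$ is the second norm, take $\varphi=(\nu-1)_+^2$.

**(2)** By [15, Vol. II, 1.d.8, 1.f.1 and 1.f.17], we may renorm $Y$ as a 2-uniformly smooth sequence lattice with 2-convexity constant one. Then $\|a\|_E=\||a|^{1/2}\|^2$ defines a Banach sequence space $E$ in which the unit vectors form an unconditional basis.

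This basis is shrinking. Otherwise, by James's theorem [15, Vol. I, Section 1.c], some block sequence $(a_n)$ would be equivalent to the basis of $\ell_1$, and the vectors $|a_n|^{1/2}$ would span $\ell_2$ in $Y$. Thus $E^*$ is separable, and $E$ has an equivalent Fréchet differentiable norm [7]. Let $\Phi$ be its square. Put $\varphi(y)=\Phi(y^2)$, with products taken coordinatewise. This function is continuous and comparable to $\|y\|^4$.

Fix $y$ and $t>0$. Choose $n$ so that the part of $y$ beyond $n$ has norm at most $t$, and so that $\Phi'(y^2)$ has norm at most $t$ on the vectors supported beyond $n$. If $w\in t\mathbb B$ is supported beyond $n$, the inequality $2|yw|\le y^2+w^2$ on these coordinates gives $\|2yw+w^2\|_E\le3t^2$. Therefore
$$\varphi(y+w)-\varphi(y)\le3t^3+o(t^2),$$
and $\varphi$ is flat at $y$.

The necessity of type 2 in the last assertion follows from Proposition 1.1(1) and (2). □

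Case (2) includes the 2-convexified Tsirelson space, which contains no $\ell_p$.

## 3. Main results on the envelope $e^V_{\lambda,S}f$ and the projection $\pi_S^{f,\lambda}$

For $Y=\ell_r$, $2<r<\infty$, the next proposition is due to Wang [21]. We give a self-contained proof in the generality that we need. It combines repeated near-optimization of a derivative, an idea of Preiss [20], with a barrier of the kind used in Hopf's maximum principle.

**Proposition 3.1.** *Let $Y$ be a separable space satisfying the assertions of Theorem 2.1. Then every continuous convex function $h$ on an open convex subset of $Y$ is twice differentiable on a dense subset of its domain.*

*Proof.* Give $Y$ a $C^2$, 2-uniformly smooth norm. Let $\mathcal T$ be the space of $C^2$ functions on $Y$ with bounded second derivative. It contains a bump, and a function $N$ with $\|u\|^2\le N(u)\le\|u\|^2+1$. With $(e_j)$ dense in the unit sphere, put $\operatorname{tr}A=\sum_j2^{-j}\langle Ae_j,e_j\rangle$, so that $|\operatorname{tr}A|\le\|A\|$.

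Let $B$ be a closed ball on which $h$ is Lipschitz. We find a point of twice differentiability in $B$. Call $(z,\psi)\in\operatorname{int}B\times\mathcal T$ a *contact* if $z$ minimizes $\psi-h$ on $B$. At a contact, convexity shows that $h$ is Fréchet differentiable, that $\psi''(z)\ge0$, and that
$$R_h(z;v)\le R_\psi(z;v)\qquad(z+v\in B).\tag{3.1}$$
Contacts exist: apply Proposition 1.1(4) on $B$ to $-h$ minus a large nonnegative bump supported in $\operatorname{int}B$.

**Step 1.** *Choice of the point.*

Start with any contact $(y_1,\phi_1)$ and $W_0=\operatorname{int}B$. Given $(y_k,\phi_k)$ with $y_k\in W_{k-1}$, put $A_k=\phi_k''(y_k)$ and $T_k=\operatorname{tr}A_k\ge0$. Choose an open ball $W_k$ about $y_k$, of radius at most $1/k$, such that $\overline{W_k}\subset W_{k-1}$ and $\|\phi_k''-A_k\|\le1/k$ on $W_k$.

The *gain* of a contact $(z,\psi)$ is $a=T_k-\operatorname{tr}\psi''(z)$. Call the contact *$k$-admissible* if
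$$z\in W_k,\qquad a\ge0,\qquad\psi''\le\phi_k''+a\ \text{ on }Y.$$
The contact $(y_k,\phi_k)$ is $k$-admissible. Let $a_k\le T_k$ be the supremum of the admissible gains, and choose a $k$-admissible $(y_{k+1},\phi_{k+1})$ with gain at least $a_k/2$.

Then $T_k$ decreases to some $T\ge0$, $a_k\to0$, and $y_k\to y\in\bigcap_kW_k$. Put $\epsilon_k=T_k-T+1/k$. For $l\ge k$,
$$\phi_l''\le\phi_k''+(T_k-T)\ \text{ on }Y,\qquad0\le A_l\le A_k+\epsilon_k .\tag{3.2}$$
Hence $\langle A_kv,v\rangle\to\langle Av,v\rangle$ for all $v$, for some bounded symmetric $A\ge0$.

Write (3.1) at $(y_l,\phi_l)$, use (3.2), and let $l\to\infty$ along a subsequence on which $h'(y_l)$ converges weakly. The resulting upper estimate shows that the convex function $h$ is Fréchet differentiable at $y$, and that
$$0\le R_h(y;v)\le R_{\phi_k}(y;v)+\tfrac12(T_k-T)\|v\|^2\qquad(y+v\in B).\tag{3.3}$$
In particular,
$$2R_h(y;v)\le\langle A_kv,v\rangle+\epsilon_k\|v\|^2\qquad(y+v\in W_k).\tag{3.4}$$

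**Step 2.** *For every $j$, $2t^{-2}R_h(y;te_j)\to\langle Ae_j,e_j\rangle$ as $t\downarrow0$.*

The upper bound follows from (3.4). Suppose that the lower bound fails for $e=e_j$. Then there is $\beta>0$ such that
$$t^{-2}R_h(y;te)\le\tfrac12\langle Ae,e\rangle-5\beta\tag{3.5}$$
for arbitrarily small $t>0$.

We first fix a barrier that does not depend on $k$ or $t$. Put $C_1=2+\sup\|N''\|$ and $M=\sup\|\phi_1''\|+C_1\epsilon_1$. Choose $r\in(0,1)$ with $Mr^2\le2\beta$, and $e^*\in Y^*$ with $\langle e^*,e\rangle=1$. Let $Pu=u-\langle e^*,u\rangle e$ and
$$\Phi(u)=4-(\langle e^*,u\rangle-1)^2-N(4Pu/r).$$
Then $\Phi\le4$ and $\Phi(0)\ge2$. If $\Phi(u)>0$, then $\|Pu\|<r/2$ and $\|u\|<4$. Since $\langle\Phi'(u),e\rangle=-2(\langle e^*,u\rangle-1)$, it follows that
$$\Phi(u)>0,\quad\|u-e\|>r\quad\Longrightarrow\quad|\langle\Phi'(u),e\rangle|>r .\tag{3.6}$$
Put $C_2=\sup\|\Phi''\|>0$. Choose an integer $m\ge3$ with $2^{-j}r^2(m-1)\ge16C_2$, and let $\theta(s)=\beta(s_+/4)^m$.

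Now take $k$ large. Then take $t$ satisfying (3.5) with $y+4t\mathbb B\subset W_k$. On $B_t=(B-y)/t$, define
$$D(u)=t^{-2}\big[R_{\phi_k}(y;tu)-R_h(y;tu)\big]+\epsilon_kN(u).$$
By (3.3), $D\ge0$, and clearly $D(0)\le\epsilon_k$. By (3.5), $D(e)\ge4\beta$ if $k$ is large. By (3.2) and the convexity of $h$, we have $\Delta D(u;w)\le M\|w\|^2$. Taking $w=e-u$ gives
$$D(u)\ge\tfrac12\big(D(e)-Mr^2\big)\ge\beta\qquad(\|u-e\|\le r).\tag{3.7}$$

By Proposition 1.1(4), there is $\chi\in\mathcal T$ with $|\chi|,\|\chi''\|\le\epsilon_k$ such that $D-\theta\circ\Phi+\chi$ attains its minimum on $B_t$ at some $u_0$. Put $s_0=\Phi(u_0)$. Comparison with $u=0$ gives, for large $k$,
$$D(u_0)-\theta(s_0)\le3\epsilon_k-\theta(2)<-\theta(1).$$
Thus $1<s_0\le4$ and $D(u_0)<\beta$. In particular $\|u_0\|<4$, and (3.6) and (3.7) give $|\langle\Phi'(u_0),e\rangle|>r$.

Put $\sigma=\theta'(s_0)\ge\theta'(1)$. By cutting off $\theta''$ just to the right of $s_0$, we obtain a convex $C^2$ function $\tilde\theta\le\theta$ that equals $\theta$ on $(-\infty,s_0]$ and satisfies $0\le\tilde\theta'\le2\sigma$. The point $u_0$ still minimizes $D-\tilde\theta\circ\Phi+\chi$. Hence $z=y+tu_0\in W_k$ and the function $\psi\in\mathcal T$ given by
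$$\psi(y+tu)=R_{\phi_k}(y;tu)+\langle h'(y),tu\rangle+t^2\big(\epsilon_kN-\tilde\theta\circ\Phi+\chi\big)(u)$$
form a contact. We have
$$(\tilde\theta\circ\Phi)''=\tilde\theta'(\Phi)\,\Phi''+\tilde\theta''(\Phi)\,\Phi'\otimes\Phi',\qquad\tilde\theta''(s_0)\ge(m-1)\sigma/4 .$$
Therefore
$$\psi''\le\phi_k''+C_1\epsilon_k+2\sigma C_2\quad\text{on }Y,$$
while the gain satisfies
$$T_k-\operatorname{tr}\psi''(z)\ge2^{-j}r^2\tilde\theta''(s_0)-\sigma C_2-C_1\epsilon_k\ge3\sigma C_2-C_1\epsilon_k .$$
Once $2C_1\epsilon_k\le C_2\theta'(1)$, this contact is $k$-admissible with gain at least $2C_2\theta'(1)$. This contradicts $a_k\to0$.

**Step 3.** *The convergence is uniform on $\mathbb B$.*

Put $q_t(v)=2t^{-2}R_h(y;tv)$ and $q(v)=\langle Av,v\rangle$. By (3.4), on any fixed ball the convex functions $q_t$ are uniformly bounded for small $t$. They are therefore equi-Lipschitz on any fixed ball for small $t$. Step 2 and the identity $q_t(sv)=s^2q_{st}(v)$ give $q_t\to q$ pointwise.

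Let $t_n\downarrow0$, and let $w_n\to0$ weakly. The operators $A_k$ and $A$ are compact by Lemma 2.2(1). So (3.4) gives $q_{t_n}(sw_n)\to0$ for every real $s$. For $0<\eta<1$, convexity gives
$$q_{t_n}(v+w_n)\le(1-\eta)\,q_{t_n}\Big(\frac v{1-\eta}\Big)+\eta\,q_{t_n}\Big(\frac{w_n}\eta\Big),$$
$$q_{t_n}\big((1-\eta)v\big)\le(1-\eta)\,q_{t_n}(v+w_n)+\eta\,q_{t_n}\Big(-\frac{1-\eta}\eta w_n\Big).$$
Letting $n\to\infty$ and then $\eta\to0$, we get $q_{t_n}(v+w_n)\to q(v)$. Also $q(v+w_n)\to q(v)$. By weak sequential compactness, $q_t\to q$ uniformly on $\mathbb B$, so $h$ is twice differentiable at $y$. □

Theorem 2.1 supplies the converse. One point of twice differentiability for each convex function forces the existence of a $C^2$ norm.

**Theorem 3.1.** *For a separable Banach space $Y$, the following assertions are equivalent to each other and to those of Theorem 2.1.*

1) *$Y$ is reflexive, does not contain $\ell_2$, and has an equivalent $C^2$ norm.*

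2) *Every continuous convex function on an open convex subset of $Y$ is twice differentiable on a dense subset of its domain.*

3) *Every Lipschitz convex function on $Y$ is twice differentiable at some point.*

*These properties pass to closed subspaces and to quotients.*

*Proof.* By Theorem 2.1, (1) is equivalent to the assertions of that theorem. Proposition 3.1 gives (1) ⇒ (2), and (2) ⇒ (3) is trivial.

Assume (3). By Lemma 2.1, $Y$ has an equivalent 2-uniformly smooth norm. By Lemma 2.2(2), it does not contain $\ell_2$. By Lemma 2.2(1), every Lipschitz convex function is then flat somewhere. Theorem 2.1 gives (1).

Property (1) passes to closed subspaces. Let $Q$ be a quotient map, and suppose that $h\circ Q$ is twice differentiable at $y$. The linear and quadratic terms of its expansion are invariant under $\ker Q$, so they descend to the quotient. Lifting increments with comparable norm shows that $h$ is twice differentiable at $Qy$. Thus (3) passes to quotients. □

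We return to Definition 1.1. Given data $(S,f,\lambda)$, let $\gamma=\frac12\|\cdot\|^2+\lambda f$ on $S$ and $\gamma=\infty$ elsewhere. Then $h=\gamma^*$ is a continuous convex function on $X^*$, and
$$e^V_{\lambda,S}f=\frac1{2\lambda}\|\cdot\|^2-\frac1\lambda h,\qquad\pi_S^{f,\lambda}(x^*)=\operatorname{argmax}\,(x^*-\gamma)\subset\partial h(x^*).\tag{3.8}$$
The inclusion is an equality if $\gamma$ is convex. The next lemma combines standard arguments; compare [4] and [6, Theorem 2.1].

**Lemma 3.1.** *If $h$ is twice differentiable at $x^*$, then $\pi_S^{f,\lambda}$ is Fréchet differentiable at $x^*$, with derivative $h''(x^*)$. The converse holds if $\gamma$ is convex.*

*Proof.* Put $\bar x=h'(x^*)$ and $A=h''(x^*)$. Take $x_n$ with $\langle x^*,x_n\rangle-\gamma(x_n)\ge h(x^*)-1/n$. Then
$$\langle v,x_n-\bar x\rangle\le R_h(x^*;v)+1/n\qquad(v\in X^*),$$
so $x_n\to\bar x$. Lower semicontinuity of $\gamma$ and (3.8) give $\pi_S^{f,\lambda}(x^*)=\{\bar x\}$.

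Let $x\in\partial h(x^*+v)$ and $\|w\|=\eta\|v\|$, with $0<\eta<1$ fixed. Then
$$\langle w,x-\bar x\rangle\le R_h(x^*;v+w)-R_h(x^*;v)=\langle w,Av\rangle+\tfrac12\langle w,Aw\rangle+o(\|v\|^2).$$
Hence $\|x-\bar x-Av\|\le\frac12\eta\|A\|\|v\|+o(\|v\|)$. Since $\eta$ is arbitrary, the first assertion follows.

If $\gamma$ is convex, then $\pi_S^{f,\lambda}=\partial h$. Integrating its first order expansion along the segment from $x^*$ to $x^*+v$ gives the second order expansion of $h$. □

The first paragraph of this proof uses only Fréchet differentiability of $h$. So the projection is nonempty on a dense $G_\delta$ set, and its derivative is unique when it exists.

**Theorem 3.2.** *For a separable reflexive Banach space $X$, the following assertions are equivalent.*

1) *$X^*$ has an equivalent $C^2$ norm and does not contain $\ell_2$.*

2) *For all data $(S,f,\lambda)$, the projection $\pi_S^{f,\lambda}$ is Fréchet differentiable, with compact derivative, on a dense subset of $X^*$.*

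3) *For all data $(S,f,\lambda)$, the projection $\pi_S^{f,\lambda}$ is Fréchet differentiable at some point.*

4) *For some equivalent norm on $X$ and all data $(S,f,\lambda)$, the envelope $e^V_{\lambda,S}f$ is twice differentiable on a dense subset of $X^*$.*

*If these assertions hold and the dual norm is itself $C^2$, then for all data, on a dense subset of $X^*$,*
$$(e^V_{\lambda,S}f)''=\frac1\lambda\big[(J^*)'-(\pi_S^{f,\lambda})'\big].$$

*Proof.* Assume (1). Then (2) follows from Theorem 3.1, Lemma 3.1 and Lemma 2.2(1). By reflexivity, an equivalent $C^2$ norm on $X^*$ is the dual of an equivalent norm on $X$. For such a norm, (3.8) gives (4) and the displayed formula at every nonzero point where $h$ is twice differentiable. The implication (2) ⇒ (3) is trivial.

For the converses, let $h$ be any Lipschitz convex function on $X^*$. Its conjugate $h^*$ is bounded below and has bounded domain. Therefore
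$$S=\overline{\operatorname{dom}h^*},\qquad f=h^*-\tfrac12\|\cdot\|^2,\qquad\lambda=1$$
are data for which $\gamma=h^*$ is convex and $\gamma^*=h$. If (3) holds, Lemma 3.1 shows that $h$ is twice differentiable somewhere. Theorem 3.1 gives (1).

Finally, assume (4), and use the norm it provides. Given a Lipschitz convex $h_1$, choose a Lipschitz convex $h$ equal to $\frac12\|\cdot\|^2+h_1$ on $\mathbb B$. For the data just constructed from $h$, (3.8) shows that the envelope equals $-h_1$ on $\mathbb B$. Thus $h_1$ is twice differentiable somewhere, and Theorem 3.1 again gives (1). □

## 4. Conclusions

In separable spaces containing neither $c_0$ nor $\ell_2$, a $C^2$ bump yields an equivalent $C^2$ norm, which can also be taken uniformly convex and 2-uniformly smooth. When such a space has an unconditional basis, type 2 is the exact condition for a $C^2$ norm.

For separable reflexive $X$, dense Fréchet differentiability of all generalized $(f,\lambda)$-projections does not depend on the norm used to define $V$, and needs no prox-regularity of $S$ or $f$. It holds exactly when $X^*$ has an equivalent $C^2$ norm and does not contain $\ell_2$. It therefore holds for all closed subspaces of quotients of $\ell_p$, $1<p<2$, and for the dual of the 2-convexified Tsirelson space. It fails for $\ell_p$ with $2\le p<\infty$, and for $L^p[0,1]$ with $1<p<\infty$.

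We do not settle the passage from bumps to norms in reflexive spaces that contain $\ell_2$. By Lemma 2.2(2), the flatness hypothesis of Proposition 2.1 fails in every such space with a $C^2$ bump, so that case needs a different construction.

## References

1. Y. Alber, Generalized projection operators in Banach spaces: properties and applications, *Functional Differential Equations*, **1** (1993), 1–21.
2. A. D. Alexandrov, Almost everywhere existence of the second differential of a convex function and some properties of convex surfaces connected with it, *Leningrad State Univ. Ann. Math. Ser.*, **6** (1939), 3–35.
3. E. Asplund, Differentiability of the metric projection in finite-dimensional Euclidean space, *Proc. Amer. Math. Soc.*, **38** (1973), 218–219.
4. J. M. Borwein, D. Noll, Second order differentiability of convex functions in Banach spaces, *Trans. Amer. Math. Soc.*, **342** (1994), 43–81.
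5. M. Bounkhel, Generalized $(f,\lambda)$-projection operator on closed nonconvex sets and its applications in reflexive smooth Banach spaces, *AIMS Mathematics*, **8** (2023), 29555–29568.
6. M. Bounkhel, $V$-Moreau envelope of nonconvex functions on smooth Banach spaces, *AIMS Mathematics*, **9** (2024), 28589–28610.
7. R. Deville, G. Godefroy, V. Zizler, *Smoothness and renormings in Banach spaces*, Harlow: Longman, 1993.
8. M. Fabian, J. H. M. Whitfield, V. Zizler, Norms with locally Lipschitzian derivatives, *Israel J. Math.*, **44** (1983), 262–276.
9. S. Fitzpatrick, R. R. Phelps, Differentiability of the metric projection in Hilbert space, *Trans. Amer. Math. Soc.*, **270** (1982), 483–501.
10. P. Hájek, M. Johanis, *Smooth analysis in Banach spaces*, Berlin: De Gruyter, 2014.
11. P. Hájek, J. Talponen, Smooth approximations of norms in separable Banach spaces, *Q. J. Math.*, **65** (2014), 957–969.
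12. R. Haydon, Trees in renorming theory, *Proc. London Math. Soc.*, **78** (1999), 541–584.
13. H. Ishii, Perron's method for Hamilton–Jacobi equations, *Duke Math. J.*, **55** (1987), 369–384.
14. J. Li, Directional differentiability of the generalized metric projection in Banach spaces, arXiv:2311.01561, 2023.
15. J. Lindenstrauss, L. Tzafriri, *Classical Banach spaces I, II*, Berlin: Springer, 1977, 1979.
16. B. Maurey, Un théorème de prolongement, *C. R. Acad. Sci. Paris Sér. A*, **279** (1974), 329–332.
17. D. McLaughlin, R. Poliquin, J. Vanderwerff, V. Zizler, Second-order Gateaux differentiable bump functions and approximations in Banach spaces, *Canad. J. Math.*, **45** (1993), 612–625.
18. R. R. Phelps, *Convex functions, monotone operators and differentiability*, 2nd ed., Berlin: Springer, 1993.
19. G. Pisier, Martingales with values in uniformly convex spaces, *Israel J. Math.*, **20** (1975), 326–350.
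20. D. Preiss, Differentiability of Lipschitz functions on Banach spaces, *J. Funct. Anal.*, **91** (1990), 312–345.
21. Z. Wang, Second-order differentiability of convex functions in infinite dimensions, arXiv:2612.00623, 2026.
22. H. K. Xu, Inequalities in Banach spaces with applications, *Nonlinear Anal.*, **16** (1991), 1127–1138.
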